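\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exm}{Example}

\newcommand{\DD}{\mathscr{D}}
\newcommand{\QQ}{\mathscr{Q}}
\newcommand{\GFO}{\Gamma_{\mathrm{FO}}}
\newcommand{\Th}{\mathit{Th}}
\newcommand{\Name}{\mathit{Name}}
\newcommand{\Pair}{\mathit{Pair}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\acl}{\mathrm{acl}}
\newcommand{\Kt}{K^{\diamond}}

\title{First-Order Logic as a Universal Formalism for Representing Knowledge:\\ A Classification of Prefix Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Jiang and Quan proved that all universal knowledge representation formalisms are recursively isomorphic. Their general example is built from Turing machines, and they asked whether a natural logic is universal beyond positive open-world databases and unions of conjunctive queries. We show that, over finite disjoint signatures, first-order logic is universal for all their database classes and query languages, with translations of linear size. Here databases are read with unique names, a predicate for names, strong negation and completion, and equality in queries is read as a congruence. We then determine which quantifier prefixes suffice. Suppose that queries are relational, equality-free and include an existentially quantified atom, and that the largest arity $r\ge2$ is that of an open-world database predicate. Then a recursive function-free prefix class is universal if and only if one of its prefixes contains $\forall\forall\forall\exists$, $\forall\forall\exists\forall$ or $\forall\exists\exists\forall\exists$ and has more than $r$ quantifiers after its leading existential ones. All other classes miss one and the same knowledge base. They include the undecidable classes $\forall\exists\forall$ and $\forall\forall\exists$, so the ability to simulate Turing machines does not make a formalism universal.
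\end{abstract}

\section{Introduction}

Whether logic can represent all the knowledge that a program can use is one of the oldest questions in AI \citep{Winograd75,Hayes77}. \citet{ZJQ25} gave it an exact form. They identify a knowledge base with the set of database-query pairs that it answers positively. They call a formalism \emph{universal} if every formalism with semi-decidable query answering can be effectively translated into it. They built a universal formalism $\Theta$ from Turing machines, and proved that any two universal formalisms differ only by a computable bijection between their theories.

This theorem identifies declarative with procedural representation only where a declarative formalism is known to be universal. Disjunctive embedded dependencies provide one for positive open-world databases and (unions of) conjunctive queries \citep{ZZY16,ZJQ25}. The framework, however, also allows negative observations, closed-world predicates and arbitrary first-order queries. \citet{ZJQ25} left open whether any natural logical language is universal in these cases.

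Behind this question lies a second one: what makes a logic universal? One might expect that it is enough to simulate Turing machines. The languages that can do so are charted by the classical decision problem \citep{BGG97}. We will see that universality has a different boundary.

We prove three results, all over finite disjoint signatures. The first answers the open question. Under the reading of databases and queries in Definition~\ref{def:fo}, first-order logic is universal in every case of the framework, and every formalism translates into it with linear overhead (Theorem~\ref{thm:fo}). The second is a normal form. For relational signatures of arity at most three, one sentence with any one of the prefixes
$$\forall\forall\forall\exists,\qquad\forall\forall\exists\forall,\qquad\forall\exists\exists\forall\exists$$
suffices. For arity $r$, so does any prefix that contains one of these and has more than $r$ quantifiers after its leading existential ones (Theorem~\ref{thm:nf}). The third is that no other prefix suffices (Theorem~\ref{thm:main}). This holds for relational equality-free query languages containing an existentially quantified atom, whenever the largest arity $r\ge2$ belongs to an open-world database predicate. One of the lower bounds also covers description logics extended with unrestricted rules.

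The first result has a short proof from a theorem of Kleene, Craig and Vaught. Most of the work lies in the other two.

\section{Conventions and Notations}

First-order logic (FO) includes equality and the constants $\top,\bot$. A signature is \emph{relational} if it has no function symbols of positive arity. A \emph{prefix} is a word over $\{\forall,\exists\}$. It \emph{contains} another prefix if the latter is a subsequence of it, not necessarily contiguous. Expressions such as $\exists^*\forall\exists^*\forall^*$ denote sets of prefixes as usual.

We use the following theorem of \citet{Kleene52} and \citet{CV58}; see also \citet[Theorem 3.1]{PV19}. Function symbols are covered by passing to their graphs.

\begin{fact}\label{fact:kcv}
Let $\Omega$ be a recursively enumerable set of FO-sentences of a finite signature $\upsilon$ that has no finite models. Then some sentence, which may use additional predicate symbols, has the same consequences in the signature $\upsilon$ as $\Omega$.
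\end{fact}

\section{Framework}

We first recall the notions of \citet{ZJQ25}, and then say how a logical theory is read as a knowledge base.

{\medskip\noindent\bf Databases and Queries. }
Fix a countably infinite set $\Delta$ of constants, called \emph{names}. Fix a relational database signature $\sigma_D$ and a query signature $\sigma_Q$, whose constants are exactly the names. Throughout, \emph{both signatures are finite apart from $\Delta$ and have only $\Delta$ in common}. Finiteness is needed because a sentence mentions finitely many symbols. Disjointness is needed because a logic would otherwise return observed facts as answers, which a knowledge base need not do.

Each predicate of $\sigma_D$ is either open-world (OWA) or closed-world (CWA). A \emph{database} consists of finitely many ground atoms of $\sigma_D$, each observed to be true or observed to be false. It is \emph{positive} if none is observed to be false. A database $D'$ \emph{extends} $D$ if it has all the observations of $D$ and no further ones on CWA-predicates. The class $\DD$ consists of all databases or of all positive databases. A \emph{query language} $\QQ$ is a recursive class of FO-sentences of $\sigma_Q$ that is closed under conjunction and injective renaming of names, and does not consist of tautologies alone.

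{\medskip\noindent\bf Knowledge Bases. }
A \emph{knowledge base} (KB) is a set $K\subseteq\DD\times\QQ$ such that, for $D,D'\in\DD$ and $\phi,\psi\in\QQ$:
\begin{enumerate}\itemsep0pt
\item $(D,\phi)\in K$ whenever $\phi$ is a tautology;
\item $(D,\phi)\in K$ and $\phi\vDash\psi$ imply $(D,\psi)\in K$;
\item $(D,\phi),(D,\psi)\in K$ imply $(D,\phi\wedge\psi)\in K$;
\item $(D,\phi)\in K$ implies $(D',\phi)\in K$ whenever $D'$ extends $D$;
\item $(D,\phi)\in K$ implies $(\tau(D),\tau(\phi))\in K$ for every injective $\tau:\Delta\to\Delta$.
\end{enumerate}

{\medskip\noindent\bf Formalisms. }
A \emph{knowledge representation formalism} (KRF) is a map $\Gamma$ from a recursive set of strings, its \emph{theories}, to KBs, such that the relation $(D,\phi)\in\Gamma(\pi)$ is recursively enumerable. We say that $\pi$ \emph{represents} $\Gamma(\pi)$. A \emph{reduction} from $\Gamma$ to $\Gamma'$ is a recursive function $f$ with $\Gamma=\Gamma'\circ f$, and a \emph{recursive isomorphism} is a bijective reduction. A KRF is \emph{universal} if every KRF over $(\DD,\QQ)$ reduces to it. It is \emph{expressively complete} if it represents every recursively enumerable KB.

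\begin{fact}[\citealp{ZJQ25}]\label{fact:zjq}
There is a universal and expressively complete KRF $\Theta$, and every universal KRF is recursively isomorphic to $\Theta$.
\end{fact}

{\noindent\bf Logical Formalisms. }
Let $\sigma$ consist of the symbols in $(\sigma_D\cup\sigma_Q)\setminus\Delta$, a unary predicate $\Name$, and a predicate $P^-$ of the same arity for each predicate $P$ of $\sigma_D$. If some query uses equality, $\sigma$ also has a binary predicate $\approx$. The theory $\Th(D)$ of a database $D$ consists of:
\begin{itemize}\itemsep0pt
\item[(T1)] $\Name(c)$ and $c\ne d$, for all distinct $c,d\in\Delta$;
\item[(T2)] $P(\bar c)$ if this atom is observed to be true, and $P^-(\bar c)$ if it is observed to be false;
\item[(T3)] for each CWA-predicate $P$, sentences saying that $P$ and $P^-$ hold only of the tuples listed in (T2);
\item[(T4)] if $\approx$ is present, the axioms saying that it is a congruence for the symbols of $\sigma_Q$.
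\end{itemize}
Let $\phi^\approx$ be $\phi$ with $=$ replaced by $\approx$. Thus equality-free queries are left unchanged.

\begin{defn}\label{def:fo}
The theories of $\GFO$ are the FO-sentences over $\sigma$ and arbitrary auxiliary predicate symbols, and
$$\GFO(\Sigma):=\{(D,\phi)\in\DD\times\QQ:\{\Sigma\}\cup\Th(D)\vDash\phi^\approx\}.$$
For a recursive set $\Pi$ of prefixes, $\Gamma_\Pi$ is the restriction of $\GFO$ to prenex sentences with a prefix in $\Pi$.
\end{defn}

These maps are KRFs. Properties 1 and 2 follow by factoring the $\sigma_Q$-reduct of a model by $\approx$, if it is present. Property 3 is clear. Property 4 holds because $\Th(D)\subseteq\Th(D')$ when $D'$ extends $D$. Property 5 holds because $\Sigma$ mentions no name and $\tau(\Th(D))\subseteq\Th(\tau(D))$. Recursive enumerability is the completeness theorem.

The conventions above are familiar: strong negation \citep{GL91}, completion \citep{Clark78}, the predicate for named individuals used in DL-safe rules \citep{MSS05}, and a ``same as'' relation. The next example shows why the last two and strong negation are needed.

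\begin{exm}
Suppose that negative OWA-observations were written with $\neg$. A query that follows both from observing $P(c)$ to be true and from observing it to be false would then follow from the empty database. This fails for the KB that answers all queries once anything has been observed, and only tautologies before. Without $\Name$, a theory that yields a query $S(c)$ from the empty database would also yield $\forall x\,S(x)$, which a KB need not do. Finally, if equality in queries were identity, then $c\ne d$ would always be an answer, although the least KB contains only tautologies.
\end{exm}

\section{Universal Logical KRFs}

We begin with the answer to the question of \citet{ZJQ25}.

\begin{thm}\label{thm:fo}
For all $\DD$ and $\QQ$ over finite disjoint signatures as above, $\GFO$ is a universal KRF. Moreover, every KRF has a reduction to $\GFO$ that maps each theory $\pi$ to a sentence of length $O(|\pi|+1)$.
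\end{thm}

\begin{proof}
As in Proposition 2 of \citet{ZJQ25}, we write one rule for each database-query pair. Let $\bar c$ list the names that occur in $D$ or $\phi$. Let $\delta_{D,\phi}(\bar c)$ be the conjunction of the sentences in (T1)--(T3) that mention no other names. Replacing $\bar c$ by fresh variables, put
$$\gamma_{D,\phi}:=\forall\bar x\,(\delta_{D,\phi}(\bar x)\to\phi^\approx(\bar x)).$$
Take new predicates $\mathit{Start},\mathit{End},\mathit{Next}_0,\mathit{Next}_1$. For $\pi\in\{0,1\}^*$, let $\kappa_\pi$ say that some path from $\mathit{Start}$ to $\mathit{End}$ has the edge labels $\pi$. By reusing two variables, we can write $\kappa_\pi$ with length $O(|\pi|+1)$.

Let $\Gamma$ be a KRF. Let $\Omega$ consist of the sentences $\kappa_\pi\to\gamma_{D,\phi}$ with $(D,\phi)\in\Gamma(\pi)$, together with axioms saying that the domain is infinite. Fact~\ref{fact:kcv} gives a sentence $\Upsilon$ for $\Omega$. We show that $\pi\mapsto\Upsilon\wedge\kappa_\pi$ is a reduction. By compactness and generalization on names, $(D,\phi)\in\GFO(\Upsilon\wedge\kappa_\pi)$ holds if and only if
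\begin{equation}\label{eq:omega}
\Omega\cup\{\kappa_\pi\}\cup\Th(D)\vDash\phi^\approx.
\end{equation}
If $(D,\phi)\in\Gamma(\pi)$, then (\ref{eq:omega}) follows by applying $\gamma_{D,\phi}$ to $\bar c$.

Suppose $(D,\phi)\notin\Gamma(\pi)$, and let $\Psi:=\{\psi:(D,\psi)\in\Gamma(\pi)\}$. By compactness and Properties 1--3, $\Psi\cup\{\neg\phi\}$ has a model $\mathcal A$. We define a structure $\mathcal B$ on the disjoint union of $\Delta$ and the domain $A$ of $\mathcal A$. Let $h$ send each name $c$ to $c^{\mathcal A}$ and fix $A$ pointwise. In $\mathcal B$, names denote themselves, the predicates of $\sigma_Q$ are pulled back along $h$, and $\approx$ is the kernel of $h$. For a function symbol $f$ of positive arity, put $f^{\mathcal B}(\bar b):=f^{\mathcal A}(h(\bar b))$. As $h$ is onto, induction on formulas gives
$$\mathcal B\models\psi^\approx\iff\mathcal A\models\psi\qquad(\psi\in\QQ).$$
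Let $\Name$ hold exactly of $\Delta$, and let all $P$ and $P^-$ hold exactly as listed in (T2). Let the four path predicates describe a single simple path labelled $\pi$. Then $\mathcal B$ satisfies $\Th(D)$ and $\neg\phi^\approx$, and it satisfies $\kappa_\omega$ exactly for $\omega=\pi$.

It remains to check $\gamma_{D',\psi}$ for $(D',\psi)\in\Gamma(\pi)$. Suppose $\mathcal B\models\delta_{D',\psi}(\bar d)$. Then $\bar d$ consists of distinct names, so some permutation $\tau$ of $\Delta$ maps the names of $(D',\psi)$ to $\bar d$. By (T2) and (T3), $D$ extends $\tau(D')$. Properties 5 and 4 give $\tau(\psi)\in\Psi$, that is, $\mathcal B\models\psi^\approx(\bar d)$. Hence $\mathcal B$ refutes (\ref{eq:omega}).
\end{proof}

By Fact~\ref{fact:zjq}, $\GFO$ is therefore recursively isomorphic to the procedural formalism $\Theta$. We now ask how little of FO is enough.

\begin{defn}
Let $r\ge2$. A prefix is \emph{$r$-rich} if
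\begin{enumerate}\itemsep0pt
\item it contains $\forall\forall\forall\exists$, $\forall\forall\exists\forall$ or $\forall\exists\exists\forall\exists$, and
\item more than $r$ quantifiers remain when its leading existential quantifiers are deleted.
\end{enumerate}
\end{defn}

For $r\le3$, the first condition implies the second. Call two sentences \emph{$\upsilon$-equivalent} if their infinite models have the same reducts to the signature $\upsilon$.

\begin{thm}\label{thm:nf}
Let $r\ge2$, let $\upsilon$ be a finite set of predicates of arity at most $r$, and let $p$ be an $r$-rich prefix. From every FO-sentence one can compute a $\upsilon$-equivalent sentence with prefix $p$ whose symbols outside $\upsilon$ are predicates of arity at most two.
\end{thm}

\begin{proof}[Sketched Proof]
A pairing function reduces the sentence to finitely many simple goals. Conjoining them would lengthen the prefix. Instead, we divide the domain into sorts and let the sort of the first universal variable decide which goal the other variables serve. Each element is represented by a proxy in each sort that serves a goal. The case in which two universal variables coincide is reserved for making all sorts nonempty. Doubling every sort makes up for the loss of this case. The full proof is in the appendix.
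\end{proof}

Since $\Th(D)$ has only infinite models, $\sigma$-equivalent theories represent the same KB. Theorems~\ref{thm:fo} and~\ref{thm:nf} thus yield the following.

\begin{cor}\label{cor:upper}
Suppose that $\sigma_Q$ is relational and all predicates of $\sigma_D\cup\sigma_Q$ have arity at most $r$, where $r\ge2$. If a recursive set $\Pi$ has an $r$-rich member, then $\Gamma_\Pi$ is universal.
\end{cor}

\section{Non-universal Logical KRFs}

The converse needs a setting with enough knowledge to represent, and a query whose negation lends no axioms to the theory.

\begin{defn}
Let $r\ge2$. The pair $(\DD,\QQ)$ is \emph{$r$-standard} if
\begin{enumerate}\itemsep0pt
\item $\sigma_Q$ is relational and no query uses equality;
\item $\QQ$ contains a query $\exists\bar x\,G(\bar x)$, where $\bar x$ is a possibly empty tuple of distinct variables;
\item all predicates of $\sigma_D\cup\sigma_Q$ have arity at most $r$, and some OWA-predicate $R$ of $\sigma_D$ has arity $r$.
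\end{enumerate}
\end{defn}

Conjunctive queries, their unions, and all equality-free relational FO-queries meet the first two conditions. So do the conjunctions of one propositional symbol. Fix an $r$-standard pair, and write $E(x,y)$ for $R(x,y,\dots,y)$.

In a directed graph, a \emph{crown} is a cyclic sequence of at least three distinct vertices such that any two are joined in at least one direction and consecutive ones are joined in both. A database is \emph{critical} if the atoms observed to be true include one of the following:
\begin{itemize}\itemsep0pt
\item[(a)] $E$-loops at four distinct names $a,a',b,b'$, and $E$-edges from each of $a,a'$ to each of $b,b'$;
\item[(b)] a crown in the graph $E$;
\item[(c)] an atom $R(c_1,\dots,c_r)$ with $r$ distinct names, provided $r\ge3$.
\end{itemize}
Being critical is decidable, and it is preserved by extension and renaming. Hence
$$\Kt:=\{(D,\phi)\in\DD\times\QQ:D\text{ is critical or }\phi\text{ is a tautology}\}$$
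is a recursively enumerable KB. This one KB tests for universality.

\begin{thm}\label{thm:main}
Let $(\DD,\QQ)$ be $r$-standard and let $\Pi$ be a recursive set of prefixes. The following are equivalent:
\begin{enumerate}\itemsep0pt
\item $\Gamma_\Pi$ is universal;
\item $\Gamma_\Pi$ is recursively isomorphic to $\Theta$;
\item $\Gamma_\Pi$ is expressively complete;
\item some theory of $\Gamma_\Pi$ represents $\Kt$;
\item some prefix in $\Pi$ is $r$-rich.
\end{enumerate}
\end{thm}

To prove it, we restrict attention to finite sets $D$ of ground $R$-atoms, all observed to be true. Let $\Th_0(D)$ consist of $D$ and (T1). A \emph{detector} is a set $\Phi$ of sentences without names such that, for all these $D$, the set $\Phi\cup\Th_0(D)$ is satisfiable exactly when $D$ is not critical.

A theory that represents $\Kt$ yields a detector with the same quantifiers. Indeed, such a $D$ is not critical exactly when the theory and $\Th_0(D)$ have a model in which $G$, all CWA-predicates $P$ and their companions $P^-$ are empty. So it suffices to replace all atoms of these predicates by $\bot$.

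The following three lemmas use conditions (b), (a) and (c), respectively. The first two are proved in full in the appendix.

\begin{lem}\label{lem:ramsey}
Let $k\ge1$. No detector consists of universal sentences with at most $k$ variables each, over predicates of arity at most $k$ and function symbols of arity at most one.
\end{lem}

\begin{proof}[Sketched Proof]
Each ground instance in a refutation of a large crown sees only a small, crown-free part of it. By a structural Ramsey theorem, a model for a suitable crown-free database treats all copies of these parts alike. Its truth values then satisfy the supposed refutation.
\end{proof}

\begin{lem}\label{lem:atlas}
No sentence without function symbols whose prefix is in $\exists^*\forall\exists\forall\exists^*$ is a detector.
\end{lem}

\begin{proof}[Sketched Proof]
Such a sentence can create an object for each pair, but it has only one unary Skolem function. The elements to which an object is tied by this function form a chain, up to algebraic dependence. This lets us glue a new model from pieces of a given one, one pair of elements at a time. Starting from an edge whose ends are not algebraic over each other, we duplicate both ends and obtain a model of a critical database.
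\end{proof}

\begin{lem}\label{lem:count}
Let $r\ge3$. No sentence without function symbols is a detector if its prefix has the form $\exists^mq$, where $q$ has at most $r$ quantifiers and at most $r-1$ of them are universal.
\end{lem}

\begin{proof}
Suppose $\Sigma$ is such a detector. Take a model of $\{\Sigma\}\cup\Th_0(\emptyset)$, values $\bar c$ for the leading existential variables, and Skolem functions for the other existential variables. Each choice of values for the universal variables determines an assignment to the variables of $q$, which we call a \emph{play}. Let $X$ be a set of $n$ named elements outside $\bar c$. At most $n^{r-1}$ plays have all their values in $X$. For large $n$, some $r$-element set $\{d_1,\dots,d_r\}\subseteq X$ is therefore not the set of values of any play. Add $(d_1,\dots,d_r)$ to $R$. A play has at most $r$ values, so no atom refers to this tuple in any play. Thus $\Sigma$ remains true, and it is consistent with a database satisfying (c). This is a contradiction.
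\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Corollary~\ref{cor:upper} gives $5\Rightarrow1$, Fact~\ref{fact:zjq} gives $1\Rightarrow2\Rightarrow3$, and $3\Rightarrow4$ is immediate. For $4\Rightarrow5$, we show that the prefix $p$ of a function-free detector is $r$-rich.

If $p$ does not contain $\forall\forall\exists$, then all Skolem functions have arity at most one, contradicting Lemma~\ref{lem:ramsey}. So some $\exists$ follows the second $\forall$. If there is a third $\forall$, then $p$ contains $\forall\forall\forall\exists$ or $\forall\forall\exists\forall$. Otherwise $p=\exists^i\forall\exists^j\forall\exists^l$ with $l\ge1$. Here $j\le1$ contradicts Lemma~\ref{lem:atlas}, after adding a dummy quantifier if $j=0$. So $p$ contains $\forall\exists\exists\forall\exists$.

In each case, an existential quantifier follows a universal one. If at most $r$ quantifiers remained after the leading existential ones, we would have $r\ge4$ and a contradiction to Lemma~\ref{lem:count}.
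\end{proof}

\begin{exm}
Satisfiability is undecidable for the class $\forall\exists\forall$ \citep{KMW62} and for the class $\forall\forall\exists$ with equality \citep{Goldfarb84}. By Theorem~\ref{thm:main}, neither is universal over any standard pair.
\end{exm}

\begin{exm}
After the usual normalization, an ontology in the description logic $\mathcal{SROIQ}$ \citep{HKS06} needs only unary Skolem functions. We treat its nominals as auxiliary constants. Function-free rules are universal sentences. By Lemma~\ref{lem:ramsey}, no such ontology together with finitely many rules represents $\Kt$. Yet already weaker combinations of this kind are undecidable \citep{HP04}.
\end{exm}

Theories in KR are often finite sets of sentences. For binary signatures, the same proofs classify these too.

\begin{cor}\label{cor:sets}
Let $(\DD,\QQ)$ be $2$-standard and let $\Pi$ be a recursive set of prefixes. The restriction of $\GFO$ to finite conjunctions of theories of $\Gamma_\Pi$ is universal if and only if some prefix in $\Pi$ contains $\forall\forall\exists$ and some prefix in $\Pi$ contains $\forall\forall\forall$ or $\forall\exists\forall$.
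\end{cor}

In this setting, finite sets of $\forall\exists\forall\exists$-sentences are thus universal, although single such sentences are not.

\section{Conclusions and Related Work}

Over finite disjoint signatures and under the reading of Definition~\ref{def:fo}, first-order logic is a universal KRF. The isomorphism theorem of \citet{ZJQ25} therefore connects a declarative and a procedural formalism for all their database classes and query languages. Over standard pairs, the universal prefix classes are exactly those with a rich prefix. We have not shown that richness is necessary for other pairs, for instance when all database predicates are closed-world. Our results also say nothing about the running time of reasoning.

The closest work in KR is the expressive completeness of disjunctive embedded dependencies for conjunctive query answering \citep{ZZY16}. For a fixed query, completeness theorems are known for existential rules \citep{RT15} and for logic programs with value invention and negation \citep{Cabibbo98}. Theorem~\ref{thm:fo} combines the rules of \citet{ZJQ25} with Fact~\ref{fact:kcv}, which does the work of making the theory finite.

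The reduction classes of the classical decision problem \citep{BGG97} need only preserve satisfiability. Theorem~\ref{thm:nf} preserves all infinite models up to auxiliary predicates, and by Theorem~\ref{thm:main} no prefix that is not $r$-rich does so for all signatures of arity at most $r$. Together they thus determine the prefix normal forms of existential second-order logic on infinite structures. Prefix classes of that logic have been classified on finite strings and graphs with respect to regularity and complexity \citep{EGG00,GKS04}.

Several of our tools are borrowed. Saving variables by pairing goes back to Tarski \citep{TG87}. Making an expansion uniform by a Ramsey theorem is a standard method \citep{BP11}. The gluing in Lemma~\ref{lem:atlas} is modelled on constructions for two-variable logic \citep{GKV97}, with algebraic elements in the role of their kings. What it adds is a way of amalgamating along the chains of a unary function.

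\appendix
\section{Appendix: Detailed Proofs}

\subsection{Proofs in Section ``Universal Logical KRFs''}

Let $\ell,\rho$ be new unary function symbols, and let $\Pair$ be the sentence $\forall x\forall y\exists z\,(\ell(z)=x\wedge\rho(z)=y)$.

\begin{lem}\label{lem:pair}
From every FO-sentence one can compute a $\upsilon$-equivalent sentence $\Pair\wedge\forall x\,\theta(x)$. Here $\theta$ is quantifier-free, and its symbols outside $\upsilon$ are unary function symbols and predicates of arity at most one.
\end{lem}

\begin{proof}
Skolemize the sentence. Conjoin $\Pair$ and the universal sentence saying that $z\mapsto(\ell(z),\rho(z))$ is injective. This preserves $\upsilon$-equivalence, because every infinite set $A$ is in bijection with $A^2$. For each $k\ge1$, compositions of $\ell$ and $\rho$ give terms $p^k_1,\dots,p^k_k$ that define a bijection $A\to A^k$.

We now rewrite the universal part. Replace each constant by $f(z)$, where $f$ is new and $z$ is a new universal variable, and conjoin $\forall z\forall z'\,f(z)=f(z')$. For each function or predicate symbol $H\notin\upsilon$ of arity $k\ge2$, take a unary symbol $H'$, which stands for $H$ composed with the bijection $A\to A^k$. Working from the inside out, replace each occurrence $H(t_1,\dots,t_k)$ by $H'(z)$, with a new universal variable $z$, and put the matrix under the premise $\bigwedge_ip^k_i(z)=t_i$. This premise has exactly one solution, so truth is preserved. Finally, if the universal variables are $x_1,\dots,x_n$, substitute $p^n_i(x)$ for $x_i$.
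\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nf}]
Start from $\Pair\wedge\forall x\,\theta(x)$ as in Lemma~\ref{lem:pair}. Write $\theta=\beta(\alpha_1,\dots,\alpha_m)$, where $\beta$ is propositional and the $\alpha_i(x)$ are atoms. Every atom, including every equality, has at most $r$ arguments.

\medskip\noindent\emph{Goals.}
Let $s$ be a new unary function symbol. Let $\mathcal T$ consist of the terms $f(x)$, where $f$ is $\ell$, $\rho$, $s$ or a function symbol of $\theta$, and of all non-variable subterms of the atoms $\alpha_i(s(x))$. Take a binary predicate $F_t$ for each $t\in\mathcal T$, and write $F_f$ for $F_{f(x)}$. Take unary predicates $U_i,U_i'$ for $i\le m$. Put
$$\lambda_t(a,b,y):=(F_t(a,y)\leftrightarrow y=b)\wedge\bigwedge_{f:\,f(t)\in\mathcal T}\bigl(F_f(b,y)\to F_{f(t)}(a,y)\bigr).$$
Our goals are the following, for $t\in\mathcal T$ and $i\le m$:
\begin{align*}
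(\mathrm{Fun}_t)\quad&\forall a\exists b\forall y\,\lambda_t(a,b,y),&
(\mathrm{Sur})\quad&\forall a\forall y\exists z\,(F_\ell(z,a)\wedge F_\rho(z,y)),\\
(\mathrm{At}_i)\quad&\forall a\,(U_i(a)\leftrightarrow\alpha_i(a)),&
(\mathrm{Bool})\quad&\forall a\,\beta(U_1(a),\dots,U_m(a)).
\end{align*}
If all $(\mathrm{Fun}_t)$ hold, then each $F_t$ is the graph of a total function. We interpret $f$ by $F_f$, which gives $(\mathrm{At}_i)$ its meaning. By induction on $t$, $F_t$ is then the graph of $t$. Together, the goals imply $\Pair\wedge\forall x\,\theta(x)$.

\medskip\noindent\emph{The sentence.}
The leading existential quantifiers of $p$ will be dummies. Write the rest as $\forall x\,\mathsf Q_1v_1\cdots\mathsf Q_nv_n$, where $n\ge r$. Fix an occurrence of one of the three patterns that starts with $\forall x$, and give the variables in it second names:
$$\text{Case A: }\ \forall x\exists a\exists b\forall y\exists z;\qquad
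\text{Case B: }\ \forall x\forall y\forall w\exists z\ \text{ or }\ \forall x\forall y\exists z\forall w.$$
In both cases, $y$ is universal, $z$ is existential, and $y$ precedes $z$.

For each goal other than (Bool), take two unary predicates, its \emph{worker sorts}. For each worker sort, take two more unary predicates, its \emph{recruiter sorts}. List all sorts as $S_0,\dots,S_{N-1}$, with indices modulo $N$. Below we assign to each $S_j$ two quantifier-free formulas $A_j$ and $B_j$, where $z$ does not occur in $A_j$. Let $\Sigma'$ have the prefix $p$ and the matrix
$$\text{``$x$ lies in exactly one sort''}\ \wedge\ \bigwedge_j\Bigl(S_j(x)\to A_j\wedge(y\ne x\to B_j)\wedge(y=x\to S_{j+1}(z))\Bigr).$$
Then $\Sigma'$ holds if and only if the sorts partition the domain into nonempty sets and each $x\in S_j$ fulfils its \emph{duty}
$$\mathsf Q_1v_1\cdots\mathsf Q_nv_n\,\bigl(A_j\wedge(y\ne x\to B_j)\bigr).$$
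For ``only if'', note that the last conjunct makes $S_{j+1}$ nonempty whenever $S_j$ is. For ``if'', take Skolem functions for the duty, and change the one for $z$ so that it returns an element of $S_{j+1}$ when $y=x$. The matrix of the duty does not depend on $z$ in that case.

The formulas are as follows.
\begin{itemize}
\item For a recruiter sort of the worker sort $W$, let $A:=\top$ and
$$B:=W(z)\wedge F_s(z,y)\wedge\bigwedge_i(U_i'(z)\leftrightarrow U_i(y))\wedge\beta(U_1(y),\dots,U_m(y)).$$

\item In Case A, let $\eta:=(F_s(x,y)\to y=a)$. For the workers of $(\mathrm{Fun}_t)$, let $A:=\eta\wedge\lambda_t(a,b,y)$ and $B:=\top$. For the workers of (Sur), let $A:=\eta$ and $B:=F_\ell(z,a)\wedge F_\rho(z,y)$.

\item In Case B, take new binary predicates $L$ and $F'_u$ for $u\in\mathcal T$, and let
$$\eta:=F_s(x,y)\to\Bigl((L(x,w)\leftrightarrow F_\ell(w,y))\wedge\bigwedge_u(F'_u(x,w)\leftrightarrow F_u(y,w))\Bigr).$$
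Obtain $\lambda'_t(x,b,y)$ from $\lambda_t(a,b,y)$ by replacing each atom $F_u(a,y)$ by $F'_u(x,y)$. For the workers of $(\mathrm{Fun}_t)$, let $A:=\eta\wedge(F'_t(x,y)\to\lambda'_t(x,y,w))$ and $B:=F'_t(x,z)$. For the workers of (Sur), let $A:=\eta$ and $B:=L(x,z)\wedge F_\rho(z,y)$.

\item For the workers of $(\mathrm{At}_i)$, write $\alpha_i(s(x))$ as $P(t_1,\dots,t_k)$, where $P$ may be equality and $k\le n$. Put $t_l:=s(x)$ for $k<l\le n$. Let $\mu_{n+1}:=(U'_i(x)\leftrightarrow P(v_1,\dots,v_k))$, and for $l=n,\dots,1$ let
$$\mu_l:=\begin{cases}F_{t_l}(x,v_l)\to\mu_{l+1}&\text{if }\mathsf Q_l=\forall,\\ F_{t_l}(x,v_l)\wedge\mu_{l+1}&\text{if }\mathsf Q_l=\exists.\end{cases}$$
Let $A:=\top$ and $B:=\mu_1$.
\end{itemize}

\noindent\emph{From $\Sigma'$ to the goals.}
Consider an infinite model of $\Sigma'$. Call $x$ a \emph{proxy} of $d$ if $F_s(x,d)$ holds and $U'_i(x)\leftrightarrow U_i(d)$ holds for all $i$. A worker sort has at least two recruiters, so one of them differs from a given $d$. Its duty, at $y=d$, yields (Bool) at $d$ and a proxy of $d$ in that worker sort. Thus every element has two distinct proxies among the workers of each goal.

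For $(\mathrm{Fun}_t)$, let $x$ be a proxy of $d$ that works for this goal. In Case A, $\eta$ at $y=d$ forces $a=d$, so the duty gives $\exists b\forall y\,\lambda_t(d,b,y)$. In Case B, $\eta$ at $y=d$ gives $F'_u(x,\cdot)=F_u(d,\cdot)$ for all $u$. The formula $B$, at any $y\ne x$, gives an element $b$ with $F'_t(x,b)$. Then $A$, at $y=b$, gives $\forall w\,\lambda_t(d,b,w)$.

For (Sur), given $d$ and $y$, choose a proxy $x\ne y$ of $d$ that works for this goal. Again $\eta$ gives $a=d$ in Case A, and $L(x,\cdot)=F_\ell(\cdot,d)$ in Case B. So $B$ supplies the required $z$.

For $(\mathrm{At}_i)$, let $y$ be the variable $v_j$. We already know that each $F_t$ is the graph of $t$. The value of $t_j$ depends only on $s(x)$, so it is the same at two distinct proxies of $d$ that work for this goal. One of them, say $x$, therefore satisfies $t_j(x)\ne x$. In the duty of $x$, give each universal variable $v_l$ the value $t_l(x)$, and take the existential witnesses provided. Then $y\ne x$, so $\mu_1$ holds. Unwinding $\mu_1$ shows that $v_l=t_l(x)$ for all $l$ and that $\mu_{n+1}$ holds. Hence $U_i(d)$, $U'_i(x)$ and $\alpha_i(d)$ are equivalent.

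\medskip\noindent\emph{The converse.}
Take an infinite model of $\Pair\wedge\forall x\,\theta(x)$. Partition its domain into $N$ sorts of the same cardinality as the domain, and let $s$ map each sort onto the domain. Let $F_t$ be the graph of $t$, and define $U_i$ by $\alpha_i$. Define $U'_i(x)$, $F'_u(x,w)$ and $L(x,w)$ by $U_i(s(x))$, $F_u(s(x),w)$ and $F_\ell(w,s(x))$, respectively. All goals hold, and all duties are fulfilled, with $a=s(x)$ for the workers of $(\mathrm{Fun}_t)$ and (Sur) in Case A. So $\Sigma'$ holds. Neither direction changes the domain or the predicates in $\upsilon$.
\end{proof}

\subsection{Proofs in Section ``Non-universal Logical KRFs''}

A directed graph is \emph{irreducible} if any two distinct vertices are joined in at least one direction. \emph{Copies} are always induced and respect the order. We need the following case of the theorem of \citet{NR77,NR83}.

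\begin{fact}\label{fact:nr}
Let $\mathcal K$ be the class of finite linearly ordered directed graphs that have no induced subgraph from a given family of irreducible graphs. For $A,B\in\mathcal K$ and $c\ge1$ there is $C\in\mathcal K$ such that, for every colouring of the copies of $A$ in $C$ with $c$ colours, some copy of $B$ in $C$ has all its copies of $A$ in one colour.
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:ramsey}]
Suppose that $\Phi$ is such a detector. We may assume $k\ge r$. Let $m:=2k+1$. Let $D$ consist of $E(c_i,c_j)$ for $1\le i<j\le m$, of $E(c_{i+1},c_i)$ for $i<m$, and of $E(c_m,c_1)$. The names $c_1,\dots,c_m$ form a crown, and no proper subset of them does.

As $D$ is critical, Herbrand's theorem gives a finite, propositionally unsatisfiable set $\Xi$. It consists of members of $\Th_0(D)$, ground instances of $\Phi$, and ground instances of the equality axioms. A ground term contains at most one name. So each member of $\Xi$ contains at most $2k$ names.

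Let $F$ be the graph of $D$ on the names that occur in $D$ or $\Xi$, with some linear order. Let $\mathcal K$ be the class of finite ordered directed graphs without loops and crowns. Fact~\ref{fact:nr} applies to $\mathcal K$, since a looped vertex and the vertex set of a crown induce irreducible graphs. Let $H$ be the disjoint union of all induced subgraphs of $F$ with at most $2k$ vertices, ordered one after another. Then $H\in\mathcal K$.

In each atom of $\Xi$, replace the names, in increasing order, by variables $x_1,\dots,x_j$. This gives a finite set $\Lambda$ of formulas. Apply Fact~\ref{fact:nr} successively to the isomorphism types of nonempty induced subgraphs of $H$. We obtain $C\in\mathcal K$ such that every colouring of the subsets of $C$ with $2^{|\Lambda|}$ colours admits a copy $H'$ of $H$ in which the colour of a subset depends only on its isomorphism type as an ordered graph.

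Regard $C$ as a database of $E$-atoms. It is not critical, so $\Phi\cup\Th_0(C)$ has a model $\mathcal M$. Colour a subset $\{d_1<\dots<d_j\}$ of $C$ by the set of those formulas in $\Lambda$ that have exactly the variables $x_1,\dots,x_j$ and hold of $d_1,\dots,d_j$ in $\mathcal M$. Take $H'$ for this colouring.

Now consider an atom of $\Xi$, and let $Y$ be its set of names. Move $Y$ onto a copy of $F|_Y$ in $H'$, and give the atom the truth value that the moved atom has in $\mathcal M$. By the choice of $H'$, this value does not depend on the copy.

Let $\xi\in\Xi$ have the set of names $Z$, and move $Z$ onto a copy of $F|_Z$ in $H'$. The resulting sentence is a member of $\Th_0(C)$, or an instance of $\Phi$ or of an equality axiom. So it holds in $\mathcal M$. Its atoms have the values just assigned to the atoms of $\xi$. Hence our assignment satisfies $\Xi$, a contradiction.
\end{proof}

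For the next proof, recall that the \emph{algebraic closure} $\acl(X)$ of a set $X$ in a structure is the union of the finite sets definable with parameters from $X$. Every infinite structure of a countable signature has an elementary extension that is $\aleph_1$-saturated and strongly $\aleph_1$-homogeneous. The following is a standard consequence of Neumann's lemma and compactness; see \citet[Sections 4.2 and 6.4]{Hodges93}.

\begin{fact}\label{fact:sep}
In such an extension, for all countable sets $I,X,X'$ there is an automorphism $h$ that fixes $I$ pointwise and satisfies $h(X)\cap X'\subseteq\acl(I)$.
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:atlas}]
Suppose that $\Sigma$ is such a detector. With Skolem constants $\bar c$ and one unary Skolem function $g$, it becomes
$$\Sigma_1:=\forall x\forall y\exists\bar z\,\psi(\bar c,x,g(x),y,\bar z),$$
where $\psi$ is quantifier-free.

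\medskip\noindent\emph{An edge with independent ends.}
For a prime $q$, let $D_q$ have a name for each of the $q^2$ points and the $q^2$ non-vertical lines of the affine plane over $\mathbb F_q$. It has an $E$-loop at each of these names, and an $E$-edge from each point to each such line through it. There are $q^3$ edges of the second kind. Two points lie on at most one common line, so no finite disjoint union of these databases is critical. By compactness, $\Sigma_1$ has a model that satisfies (T1) and contains disjoint copies of all $D_q$. Drop the names from its signature, and pass to an $\aleph_1$-saturated, strongly $\aleph_1$-homogeneous elementary extension $\mathcal M$.

Call a formula $\chi(x,y)$ \emph{bounded} if $\mathcal M\models\forall x\exists^{\le d}y\,\chi(x,y)$ for some $d$. We have $v\in\acl(u)$ exactly when some bounded formula holds of $(u,v)$. Finitely many bounded formulas hold, in either direction, of only $O(q^2)$ pairs of vertices of $D_q$. For large $q$, they thus miss some edge. By saturation, there are $a,b$ in $\Name$, both with loops, such that
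$$E(a,b),\qquad a\notin\acl(b),\qquad b\notin\acl(a).$$

\noindent\emph{Closed sets.}
Call a pair $(u,g(u))$ \emph{tight} if $u\in\acl(g(u))$. Call a subset $X$ of $\mathcal M$ \emph{closed} if it includes $\acl(\emptyset)$, is closed under $g$, and contains $u$ whenever $g(u)\in X$ and $(u,g(u))$ is tight. Unions, intersections and automorphic images of closed sets are closed. Let $\cl(u)$ be the least closed set containing $u$. As $\acl(u)$ is closed, $\cl(u)\subseteq\acl(u)$ is countable.

\medskip\noindent\emph{Claim 1.} The closed subsets of $\cl(u)$ form a chain under inclusion. Each such subset $I$ satisfies $\acl(I)\cap\cl(u)=I$.

\smallskip\noindent\emph{Proof.}
Let $[u]$ be the connected component of $u$ in the undirected graph of tight pairs. Its elements are algebraic over each other and have the same closure. Suppose that $w\in[u]$ and $(w,g(w))$ is not tight. The set of elements that reach $w$ by following tight pairs forwards is closed under adjacency, because $g$ is a function. So it contains $u$, and $w=g^n(u)$ for some $n\ge0$. It follows that
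$$\cl(u)=\acl(\emptyset)\cup\bigcup_{n\ge0}[g^n(u)].$$
Each element of this set has the closure $\acl(\emptyset)$ or $\cl(g^n(u))$ for some $n$. The latter sets decrease with $n$. Hence every closed $I\subseteq\cl(u)$ is itself one of these sets, which proves the first statement.

The second is clear for $I=\acl(\emptyset)$. Let $I=\cl(g^n(u))$, so that $\acl(I)=\acl(g^n(u))$. We need only consider $w\in\acl(I)\cap[g^k(u)]$ with $k<n$. Then $g^k(u)\in\acl(I)$. For $k\le j<n$ we get $g^j(u)\in\acl(I)\subseteq\acl(g^{j+1}(u))$. All these pairs are thus tight, and $w\in[g^n(u)]\subseteq I$.\hfill$\square$

\medskip\noindent\emph{Atlases.}
An \emph{atlas} on a set $N$ is a family of injections $e:X_e\to\mathcal M$, called \emph{charts}, whose domains are countable subsets that cover $N$. For any charts $e,e'$, possibly equal, we require that
\begin{itemize}\itemsep0pt
\item $e(X_e\cap X_{e'})$ is closed, and
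\item $e'=h\circ e$ on $X_e\cap X_{e'}$ for some automorphism $h$ of $\mathcal M$.
\end{itemize}
An atlas makes $N$ a structure. Pull back $\bar c$ and $g$ along the charts. Put a tuple into a relation if it lies in the domain of some chart and its image is in that relation of $\mathcal M$. By the two requirements, this does not depend on the chart, and every chart embeds a substructure of $N$ into $\mathcal M$.

Likewise, $N_0:=e^{-1}(\acl(\emptyset))$ and $\cl(v):=e^{-1}(\cl(e(v)))$, for $v\in X_e$, do not depend on $e$. Call a subset of $N$ closed if it includes $N_0$ and the closure of each of its elements. Each $X_e$ is closed, and $e$ matches its closed subsets with those of $e(X_e)$.

\medskip\noindent\emph{Claim 2.} To a finite atlas on $N$ one can add a chart with domain $\cl(v)\cup\cl(w)$, for any $v,w\in N$.

\smallskip\noindent\emph{Proof.}
Put $C:=\cl(v)$, $C':=\cl(w)$ and $I:=C\cap C'$. The \emph{trace} of a chart $e'$ is the closed set $X_{e'}\cap(C\cup C')$. Each of $C$ and $C'$ lies within a trace. We first construct a map $e:C\cup C'\to\mathcal M$ such that
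\begin{itemize}
\item[$(*)$] for each chart $e'$ there is an automorphism $h$ with $e=h\circ e'$ on the trace of $e'$.
\end{itemize}
Let $Y_1,\dots,Y_k$ be the distinct maximal traces, belonging to charts $e_1,\dots,e_k$. By Claim 1, their intersections with $C$ form a chain, and so do their intersections with $C'$. No $Y_i$ includes another. So we can number them such that $Y_i\cap C$ decreases and $Y_i\cap C'$ increases with $i$. Then
\begin{equation}\label{eq:rip}
Y_{i+1}\cap(Y_1\cup\dots\cup Y_i)\subseteq Y_i.
\end{equation}
Let $h_1$ be the identity. Choose automorphisms $h_{i+1}$ with $h_{i+1}\circ e_{i+1}=h_i\circ e_i$ on $X_{e_i}\cap X_{e_{i+1}}$. By (\ref{eq:rip}), setting $e:=h_i\circ e_i$ on $Y_i$ defines a map, and it satisfies $(*)$.

By $(*)$, $e$ is injective on each trace and maps its closed subsets to closed sets. In particular, $e(C)=\cl(e(v))$ and $e(C')=\cl(e(w))$. So $e$ can be added to the atlas once it is injective. For this it suffices that $J:=e(C)\cap e(C')$ equals $e(I)$. There are two cases.

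Suppose that some trace $Y$ meets both $C\setminus I$ and $C'\setminus I$. By Claim 1, $Y\cap C$ and $Y\cap C'$ properly include $I$. Assume $J\supsetneq e(I)$. The sets $J$ and $e(Y\cap C)$ are closed subsets of $e(C)$, so they are comparable, and their intersection $J_1$ properly includes $e(I)$. Arguing in $e(C')$, so does $J_2:=J\cap e(Y\cap C')$. Both $J_1$ and $J_2$ are closed subsets of $e(C)$, so $J_1\cap J_2\supsetneq e(I)$. But $e$ is injective on $Y$, which gives $e(Y\cap C)\cap e(Y\cap C')=e(I)$. This is a contradiction, so $J=e(I)$.

Otherwise every trace lies within $C$ or within $C'$. By Fact~\ref{fact:sep}, some automorphism $h$ fixes $e(I)$ pointwise and satisfies
$$h(e(C))\cap e(C')\subseteq\acl(e(I))\cap e(C')=e(I),$$
where the equality is Claim 1. Replace $e$ by $h\circ e$ on $C$. This preserves $(*)$ and makes $e$ injective.\hfill$\square$

\medskip\noindent\emph{A model of a critical database.}
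Let $I:=\cl(a)\cap\cl(b)$. By the choice of $a$ and $b$, neither lies in $I$. Fix $n\ge2$. Form the disjoint union of $I$, copies $A_1,\dots,A_n$ of $\cl(a)\setminus I$, and copies $B_1,\dots,B_n$ of $\cl(b)\setminus I$. The natural maps from the sets $I\cup A_i\cup B_j$ into $\mathcal M$ form a finite atlas.

To \emph{treat} an ordered pair $(v,w)$ of points, first add a chart $e$ whose domain contains both, by Claim 2. Then choose witnesses $\bar z$ in $\mathcal M$ for $\Sigma_1$ at $(e(v),e(w))$. Using new points, extend $e$ to a bijection $e^+$ onto $e(X_e)\cup\bigcup_i\cl(z_i)$, and add $e^+$. It meets each earlier chart exactly as $e$ does, so we again have a finite atlas on a countable set.

By dovetailing, we treat in $\omega$ steps every pair that ever appears. The union of the atlases is an atlas. Its structure satisfies $\Sigma_1$, because for all $v,w$ one chart contains $\bar c,v,g(v),w$ and the witnesses. The $n$ copies of $a$ and the $n$ copies of $b$ are distinct, lie in $\Name$ and have loops. There is an edge from every copy of $a$ to every copy of $b$.

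Let $D$ consist of just the eight atoms in condition (a). As $n$ was arbitrary, every finite subset of $\{\Sigma\}\cup\Th_0(D)$ has a model. By compactness, so does the whole set. This is impossible, since $D$ is critical.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sets}]
A universal KRF represents $\Kt$, and so yields a detector. If no prefix in $\Pi$ contains $\forall\forall\exists$, all Skolem functions have arity at most one, contradicting Lemma~\ref{lem:ramsey}. If no prefix contains $\forall\forall\forall$ or $\forall\exists\forall$, each sentence can be written with a prefix in $\exists^*\forall\forall\exists^*$. So can every finite conjunction of them, contradicting Lemma~\ref{lem:atlas}.

Conversely, we state the goals in the proof of Theorem~\ref{thm:nf} as separate sentences, and add $\forall a\,F_s(a,a)$ so that $s$ is the identity. The goal $(\mathrm{Fun}_t)$ has the prefix $\forall\exists\forall$. It is also equivalent to the conjunction of $\forall a\exists b\,F_t(a,b)$ and $\forall a\forall b\forall y\,(F_t(a,b)\to\lambda_t(a,b,y))$. The prefixes of (Sur) and (Bool) are contained in $\forall\forall\exists$. If $\alpha_i(s(x))$ is $P(t_1,t_2)$, then $(\mathrm{At}_i)$ is expressed by
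$$\forall a\forall y\exists z\,\bigl(F_{t_1}(a,y)\to F_{t_2}(a,z)\wedge(U_i(a)\leftrightarrow P(y,z))\bigr).$$
For atoms with fewer arguments, omit the unused variables. After adding dummy quantifiers, all these sentences have prefixes in $\Pi$. Their conjunction is $\sigma$-equivalent to the given sentence, and Theorem~\ref{thm:fo} completes the proof.
\end{proof}

\end{document}
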